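\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Subpolynomial-Time Recovery of a Fixed Number of Spectral Lines
from Few High-Precision Random Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A few samples selected at random in a window of length $n$ determine a
sparse line spectrum, but the standard convex decoder works in dimension
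$n$. Sparse Fourier transforms are much faster, but they need samples in
prescribed patterns. This paper shows that, for every fixed number $s$ of
lines, independent uniform samples can be decoded in
$\exp(O((\log n)^{1-c}))$ bit operations, where $c=c(s)>0$. The number of
samples depends only on $s$ and on the failure probability. No grid or prior
is assumed. The frequencies must be separated by $1/n$, the dynamic range
must be at most $2^{(\log n)^{1-c}}$, and the samples must be accurate to
$\log^2 n$ bits.

The result rests on a deterministic algorithm that approximately solves any
exponential system of fixed size having a well-conditioned solution, in time
subpolynomial in the size of the search domain. The unknown numbers of turns
of the phases form an integer point on a transcendental set. Lattice
reduction confines this point to algebraic sets of decreasing dimension.
When this process stalls, the Ax--Schanuel theorem shows that integer
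programming finds a solution. The constants are very large, and the
algorithm is not meant for practical use.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{parse} models suggest that the cost of handling a signal
should depend on its information content rather than on its bandwidth. Line
spectra are a basic test of this idea. Writing $e(u)=e^{2\pi iu}$, a signal
with $s$ lines has the form
\begin{equation}\label{eq:model}
x(k)=\sum_{r=1}^{s}\alpha_r\,e(\xi_r k),\qquad
\alpha_r\in\C,\quad \xi_r\in\R/\Z .
\end{equation}
In the partial observation setting, only $m$ of the values
$x(0),\dots,x(n-1)$ are known. Tang, Bhaskar, Shah and Recht \cite{TBSR}
proved that total-variation minimization recovers $x$ with high probability
from $O(\log^2n+s\log s\log n)$ randomly selected values, if the frequencies
are separated by about $4/n$ and the amplitudes have random phases. Their
semidefinite program has dimension $n+1$, however small $m$ is.

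Ferreira Da Costa and Dai \cite{FD} asked whether the saving in samples can
be turned into a saving in time. They proposed a program of dimension $m+1$
and announced recovery from random samples in time polylogarithmic in $n$.
That program is not exact in this regime (Section~\ref{sec:sdp}), so their
question remains. The difficulty is that a few independent indices have no
additive structure. They contain no progression to give to Prony's method and
no repeated lag to give to a covariance method. Between two samples, each
line makes an unknown number of turns, which can be of order $n$.

We show that, for fixed $s$ and accurate samples, these numbers of turns can
be found in time $n^{o(1)}$, from a number of samples that does not grow with
$n$. We do not reach polylogarithmic time.

\subsection*{Related work on recovery from few samples}

The convex approach to line spectra was developed in \cite{CFG,TBSR}.
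Programs of reduced dimension were studied further, under additional
conditions on the sampling pattern or on the signs of the amplitudes, in
\cite{FD2,Cosse,FC}. Greedy and iterative decoders for random samples of
on-grid signals \cite{KR,NSW} use Fourier transforms of length $n$. Sparse
Fourier transforms \cite{HIKP,PS,CKPS} run in time polynomial in $s$ and
$\log n$, also off the grid, but they choose strongly correlated samples.

For a single line, unwrapping the phases is a lattice problem, akin to the
hidden number problem \cite{BV}. Song, Zadik and Bruna \cite{SZB} use lattice
reduction to learn a single cosine of known amplitude from very accurate
random samples, and give evidence that accuracy is needed. These methods
invert each sample to obtain its phase, up to finitely many choices. With
three or more lines, a sample is in general compatible with a continuum of
phases. On a Boolean cube with $n$ points, large Fourier coefficients can be
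found from random examples in time $n^{O(1/\log\log n)}$ with a comparable
number of examples \cite{BKW,FGKP}. With polylogarithmically many examples,
noisy parities can be learned in time $n^{O(1/\log\log\log n)}$ \cite{Lyu}.
We know of no earlier algorithm that recovers \eqref{eq:model}, for general
fixed $s$, in time $n^{o(1)}$ from a bounded number of independent samples.

Our tools come from Diophantine geometry. Covering the rational points of a
transcendental set by few algebraic hypersurfaces is the method of Bombieri
and Pila \cite{BP} and of Pila and Wilkie \cite{PW}. Habegger \cite{Hab}
treats points near such a set. Combining this method with Ax's theorem
\cite{Ax} is the strategy of Pila and Zannier \cite{PZ}. Our joint use of
multiplicity estimates and a \L ojasiewicz inequality follows Binyamini
\cite{Bin}. Computing auxiliary polynomials by lattice reduction goes back to
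Coppersmith \cite{Cop} and Elkies \cite{Elk}, and Stehl\'e \cite{Ste} applies
it to transcendental curves. Here the set has high dimension, depends on
inexact data, involves hidden real unknowns, and may contain algebraic
families. The algorithm has to deal with all four features.

\subsection*{Focus and organization}

Section~\ref{sec:main} states the results. Section~\ref{sec:algo} describes
the algorithm and bounds its cost. Section~\ref{sec:random} applies it to
random selection sampling. Its correctness is proved in
Section~\ref{sec:proof}, and Section~\ref{sec:disc} discusses what is left
open. The Appendix proves that a bounded number of random samples identifies
the signal.

\section{Subpolynomial recovery for partially observed systems}\label{sec:main}

\subsection{Problem setup and notations}

Logarithms are in base two. We write $|\cdot|$ for the Euclidean norm and
$\|\xi\|$ for the distance from a real number $\xi$ to $\Z$. Exponentials act
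on vectors entrywise. Running times count bit operations.

In \emph{random selection sampling}, the indices $k_1,\dots,k_m$ are
independent and uniform in $\{0,\dots,n-1\}$. The decoder receives these
indices, a rational accuracy $\varepsilon>0$, and numbers $y_j\in\Q(i)$ of
$O(\log(1/\varepsilon))$ bits such that
\begin{equation}\label{eq:obs}
|y_j-x(k_j)|\le\varepsilon,\qquad 1\le j\le m .
\end{equation}
The errors are otherwise arbitrary. Two signals with $s$ lines are compared
in the metric
\[
\operatorname{err}(x,x')=\min_{\sigma}\max_r
\bigl(|\alpha_r-\alpha'_{\sigma(r)}|+n\|\xi_r-\xi'_{\sigma(r)}\|\bigr),
\]
where $\sigma$ runs over the permutations of the lines.

\subsection{Main results}

The parameter $g$ below trades accuracy against time.

\begin{thm}[Recovery from random samples]\label{thm:random}
For every $s\ge1$ there are constants $c,C>0$ and a deterministic decoder
with the following property. Let $n$ and $g$ be integers, given to the
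decoder, with $2\le g\le(\log n)^c$, and let $\varepsilon\le n^{-g^C}$. Fix a
signal \eqref{eq:model} such that
\[
\|\xi_r-\xi_{r'}\|\ge 1/n\quad(r\ne r'),\qquad
n^{-1/g}\le|\alpha_r|\le1 .
\]
With probability at least $1-2e^{-cm}$ over $k_1,\dots,k_m$, for all data
satisfying \eqref{eq:obs}, the decoder returns a signal $x'$ with $s$ lines
such that
\[
\operatorname{err}(x,x')\le Cn^{1/g}\varepsilon .
\]
It uses at most $n^{C/g}\,(m\log(1/\varepsilon))^{C}$ bit operations.
\end{thm}

We may assume $cC\le1$. For large $n$, the choice
$g=\lfloor(\log n)^c\rfloor$ and $\varepsilon=2^{-\lceil\log^2n\rceil}$ then
gives the time bound $\exp(O((\log n)^{1-c}))$. Keeping $g$ constant shows
that, for every $\eta>0$ and bounded dynamic range, time $n^\eta$ is reached
with $O_{s,\eta}(\log n)$ accurate bits per sample. If the samples are exact,
the cost is polynomial in the number of digits requested. A uniformly random
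$m$-subset can simulate $m$ independent draws by repeating some of its
elements, so the theorem also covers the selection models of \cite{TBSR,FD}.

The algorithmic core needs no randomness. For $A\in\C^{D\times q}$ and
$B\in\C^{p\times D}$, define
\begin{equation}\label{eq:F}
F:\R^q\to\R^p,\qquad F(\mu)=\Re\bigl(B\,e(A\mu)\bigr).
\end{equation}

\begin{thm}[Exponential systems]\label{thm:core}
Fix $D,p,q\ge1$. There are constants $c,C>0$ and a deterministic algorithm
with the following property. Its input consists of integers $h,g$ with
$2\le g\le h^c$, matrices $A,B$ over $\Q(i)$ with entries of modulus at most
$2^{h/g}$, a closed box $\cD\subset[-2^h,2^h]^q$ with integer corners, and
$y\in\Q^p$. It stops after at most $2^{Ch/g}\mathcal L^C$ bit operations,
where $\mathcal L$ is the length of the input. Suppose that some
$\mu_\star\in\cD$ satisfies:
\begin{enumerate}
\item the entries of $e(\pm A\mu_\star)$ have modulus at most $2^{h/g}$;
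\item $|dF(\mu_\star)\dot\mu|\ge2^{-h/g}|\dot\mu|$ for all $\dot\mu\in\R^q$;
\item $|F(\mu_\star)-y|\le2^{-g^Ch}$.
\end{enumerate}
Then the algorithm returns a rational vector $\mu$, at distance at most $1$
from $\cD$, such that $|F(\mu)-y|\le2^{-h}$.
\end{thm}

To put samples at rational instants $t_1,\dots,t_m\in[0,n]$ in this form,
write $\alpha_r=e(a_r+ib_r)$ and set
\begin{equation}\label{eq:param}
\mu=(a_r,b_r,n\xi_r)_{r\le s},\qquad
(A\mu)_{jr}=a_r+ib_r+\frac{t_j}{n}\,(n\xi_r).
\end{equation}
For a suitable $B$ with entries in $\{0,1,-i\}$, the vector $F(\mu)$ lists
the real and imaginary parts of the $x(t_j)$. Here $(D,p,q)=(ms,2m,3s)$.
Theorem~\ref{thm:core} thus applies to any bounded number of instants, for
example from samplers with unrelated rates and delays. Its conditioning
hypothesis concerns only the true point. It returns a spectrum that fits the
data, which need not be the true one if the instants are ambiguous.

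\subsection{Case of the reduced semidefinite program}\label{sec:sdp}

The program of \cite[Theorem II.4]{FD} maximizes $\Re(y^{\mathsf T}a)$ over
the pairs $(a,S)$ such that $S\succeq aa^*$, $\operatorname{tr}S=1$, and the
entries of $S$ associated with each nonzero lag $k_i-k_j$ sum to zero. With
probability $1-O(m^4/n)$, the lags $k_i-k_j$, $i\neq j$, are distinct. Then
$S$ is diagonal, and testing $S\succeq aa^*$ on the phases of $a$ gives
$\sum_j|a_j|\le1$. So the optimal value is at most $\max_j|y_j|$. For
$s\ge2$ and random phases, this is almost surely less than
$\sum_r|\alpha_r|$, the value of the total-variation program in the regime of
\cite{TBSR}. Hence Theorem II.4 and Corollary IV.2 of \cite{FD} fail as
stated. We use neither.

\section{Estimation by unwrapping the phases}\label{sec:algo}

In this section and in Section~\ref{sec:proof}, constants depend only on
$D,p,q$. We choose large integers $C_1,C_2,C_3,C_4$ in this order, then a
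small $c\le1/2$, and we take $C\ge C_4$ in Theorem~\ref{thm:core}.

\subsection{Subroutines}

We use three known polynomial-time procedures.
\begin{itemize}
\item[(S1)] \emph{Real algebraic geometry} \cite[Ch.~11, 14, 16]{BPR}.
Consider a first-order formula over $\R$ in a bounded number of variables,
whose polynomials have degree at most $\delta\ge2$ and $\tau$-bit integer
coefficients. In time polynomial in $\delta$, $\tau$ and the length of the
formula, one can eliminate quantifiers, describe the connected components of
the set it defines, and approximate a point of each to $\tau$ bits. The
polynomials produced by elimination have degree $\delta^{O(1)}$ and
coefficients of $\tau\delta^{O(1)}$ bits.
\item[(S2)] \emph{Integer programming} \cite{KP}. If that set is convex and
bounded, one can also find an integer point in it, or decide that there is
none.
\item[(S3)] \emph{Lattice reduction.} Consider a norm on $\R^N$ that is within
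a factor $2^\tau$ of the Euclidean norm, with a membership test for its unit
ball. With a number of operations and tests polynomial in $N$ and $\tau$, one
can find a nonzero integer vector whose norm is at most $2^{O(N)}$ times the
minimum. For this, round the ball to an ellipsoid \cite[Ch.~4]{GLS} and apply
\cite{LLL}.
\end{itemize}

\subsection{Localization}

Put
\[
R=2^{\lceil h/g\rceil},\qquad \rho=R^{-C_2},\qquad K_0=g^{C_4}h,
\]
and define $\delta_0=g$, $d_j=\delta_j^{C_3}$ and $\delta_{j+1}=(D+2)d_j$ for
$0\le j<D$. All the $\delta_j$ and $d_j$ are $g^{O(1)}$. An integer
polynomial has \emph{complexity at most $\delta$} if its degree is at most
$\delta$ and its coefficients are at most $2^{\delta h}$ in modulus.

The algorithm runs through a rational grid of mesh $\rho/(2D)$ in the set of
$\phi\in\C^D$ with real parts in $[0,1]$ and imaginary parts in $[-h,h]$. The
vector $\phi$ is a guess for $A\mu_\star$ modulo $\Z^D$. For each guess,
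consider the convex subsets of $\R^q\times\R^D$
\begin{align*}
\cP&=\{(\mu,\ell):\ \mu\in\cD,\ |A\mu-\ell-\phi|\le\rho\},\\
\cP^+&=\{(\mu,\ell):\ \operatorname{dist}(\mu,\cD)\le\tfrac12,\
|A\mu-\ell-\phi|\le1\}.
\end{align*}
The variable $\ell$ stands for the numbers of turns, relaxed to real values.
Let $\Omega$ be the projection of $\cP$ on this variable. It is convex and
compact, and its points have norm $2^{O(h)}$.

By Taylor expansion, compute a rational polynomial map $\tilde F(\mu,\ell)$ of
degree $h^{O(1)}$ that is within $2^{-K_0}$ of $\Re(B\,e(A\mu-\ell))$ on
$\cP^+$. Set
\[
Y_0=\{\ell:\ (\mu,\ell)\in\cP\text{ and }
|\tilde F(\mu,\ell)-y|\le2^{1-K_0}\text{ for some }\mu\}.
\]

\subsection{The recursive search}

The procedure $\textsc{Search}(P_1,\dots,P_j;\cJ)$ takes $j$ integer
polynomials in $\ell$ and a set $\cJ$ of $j$ coordinates. Let
$\Delta=\det(\partial P_i/\partial\ell_k)_{i\le j,\,k\in\cJ}$, with $\Delta=1$
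if $j=0$. Let $w$ denote the $v=D-j$ coordinates outside $\cJ$. For each
connected component $S$ of
\begin{equation}\label{eq:stratum}
\{\ell\in\Omega:\ P_1(\ell)=\dots=P_j(\ell)=0,\ |\Delta(\ell)|\ge1\},
\end{equation}
the procedure performs two steps.
\begin{enumerate}
\item \emph{Flat step.} Use (S2) to look for an integer point $\ell$ in
$\conv S$, a set that has a first-order description by Carath\'eodory's
theorem. If one is found, use (S1) to look for $\mu$ with
$(\mu,\ell)\in\cP^+$ and $|\tilde F(\mu,\ell)-y|\le2^{-h-2}$. On success,
output $\mu$ rounded to $O(h)$ bits and stop the whole algorithm.
\item \emph{Curved step.} If $j<D$ and $Y=S\cap Y_0$ is not empty, put
$d=d_j$. On the real polynomials $Q(w)=\sum_\gamma Q_\gamma w^\gamma$ of
degree less than $d$ in each variable, define the norm
\begin{equation}\label{eq:norm}
\|Q\|_{\mathrm{aux}}=\max\Bigl\{2^{-dh}\max_\gamma|Q_\gamma|,\
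2^{2dh}\sup_Y|Q|\Bigr\}.
\end{equation}
Use (S3) to find a short nonzero integer polynomial $Q$, with membership
tested by (S1). If $\|Q\|_{\mathrm{aux}}\le2^h$, call
$\textsc{Search}(P_1,\dots,P_{j+1};\cJ\cup\{k\})$ for every nonzero
derivative $P_{j+1}=\partial^\gamma Q$, including $Q$ itself, and every
$k\notin\cJ$.
\end{enumerate}
For each $\phi$, the algorithm calls \textsc{Search} with $j=0$.

\subsection{Computational complexity}

An accepted $Q$ has coefficients at most $2^{2dh}$, and differentiation
multiplies them by at most $d^{Dd}\le2^{Ddh}$. So the polynomials at depth
$j$ have complexity at most $\delta_j$. Each call has cost and branching
polynomial in $h$ and $\mathcal L$, and the depth is at most $D$. Each guess
$\phi$ therefore costs $(h\mathcal L)^{O(1)}$. There are
$O(h^D\rho^{-2D})$ guesses. Since $g\le\sqrt h$, the total cost is
$2^{O(h/g)}\mathcal L^{O(1)}$.

For an integer vector $\ell$ we have $e(A\mu-\ell)=e(A\mu)$. Hence any output
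satisfies the conclusion of Theorem~\ref{thm:core}. Section~\ref{sec:proof}
shows that there is an output.

\section{Random selection sampling}\label{sec:random}

\subsection{Identifiability and conditioning}

The following proposition, proved in the Appendix, shows that any
sufficiently good fit is close to the true signal.

\begin{prop}\label{prop:ident}
For all integers $t,\kappa\ge1$ there are an integer $\kappa'$ and constants
$c,C>0$ such that, for $n\ge C$, the following holds with probability at
least $1-Ce^{-cm}$. Every sum $f(k)=\sum_{i\le t}\beta_ie(\xi_ik)$ with real
$\xi_i$, $|\beta_i|\le1$ and $\max_j|f(k_j)|\le n^{-\kappa'}$ satisfies
$\max_{0\le k<n}|f(k)|\le n^{-\kappa}$.
\end{prop}

In the rest of this section, constants depend only on $s$, and $n$ is large.
The latter is forced by $2\le(\log n)^c$ when $c$ is small. For
$\xi\ne\xi'$ in $\R/\Z$, let $d$ be the largest integer with $d\le n/(8s)$
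and $d\|\xi-\xi'\|\le1/2$. The filter
\begin{equation}\label{eq:filter}
f(k)\longmapsto f(k+d)-e(d\xi')f(k)
\end{equation}
annihilates the line at $\xi'$. It multiplies the line at $\xi$ by a number
of modulus at least $c\min\{1,n\|\xi-\xi'\|\}$.

\begin{lem}\label{lem:cond}
Let $x$ be as in Theorem~\ref{thm:random}, and let $\mu_\star$ be its
parameter \eqref{eq:param}, with $t_j=k_j$.
\begin{enumerate}
\item With probability at least $1-Ce^{-cm}$, one has
$|dF(\mu_\star)\dot\mu|\ge cn^{-1/g}|\dot\mu|$ for all $\dot\mu$.
\item If $x'$ has $s$ lines with amplitudes $O(1)$, and
$\max_{0\le k<n}|x(k)-x'(k)|=O(n^{-4s-1})$, then
$\operatorname{err}(x,x')=O(n^{-4})$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Let $f(k)=\sum_r(\beta_r+\beta_r'k/n)e(\xi_rk)$. Fix $r$, and apply
\eqref{eq:filter} twice for each pair $(\xi,\xi')=(\xi_r,\xi_{r'})$ with
$r'\neq r$. The total shift is at most $n/4$, and only the $r$-th term
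survives. Each filter acts on $(\beta_r,\beta_r')$ by a triangular matrix
with bounded inverse. Taking the mean square of the result over
$0\le k<n/2$, and summing over $r$, gives
\[
\frac1n\sum_{k=0}^{n-1}|f(k)|^2\ge c\sum_r(|\beta_r|^2+|\beta_r'|^2).
\]
The $2s$ functions $e(\xi_rk)$ and $(k/n)e(\xi_rk)$ are bounded. By
Hoeffding's inequality for the entries of their Gram matrix, the same bound
holds for the average over $k_1,\dots,k_m$, with $c/2$ in place of $c$ and
with the stated probability. The derivative of $x$ in a direction $\dot\mu$
is such an $f$, with
$\sum_r(|\beta_r|^2+|\beta_r'|^2)\ge\min_r|\alpha_r|^2|\dot\mu|^2$. This
proves the first claim.

For the second, put $\lambda_r=\min\{1,n\min_{r'}\|\xi_r-\xi'_{r'}\|\}$. If
$\lambda_r>0$, filter out of $x-x'$ all the lines except $\xi_r$. This gives
$|\alpha_r|\lambda_r^s=O(n^{-4s-1})$, so $\lambda_r=O(n^{-4})$. By
separation, the lines of $x$ and $x'$ are thus matched one to one. Moving
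each frequency of $x'$ to its partner changes $x'$ by $O(n^{-4})$ on the
window. Filtering again shows that matched amplitudes differ by $O(n^{-4})$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:random}}

Apply Proposition~\ref{prop:ident} with $t=2s$ and $\kappa=4s+1$. Choose
$m_0=m_0(s)$ so that, for $m_0$ samples, its conclusion and the first claim
of Lemma~\ref{lem:cond} both hold with probability at least $9/10$. Call such
a batch of samples \emph{good}. This notion does not depend on the errors in
\eqref{eq:obs}.

On a batch, run the algorithm of Theorem~\ref{thm:core} with
$h=(\kappa'+2)\lceil\log n\rceil$ and the box given by $0\le a_r\le1$,
$0\le b_r\le\lceil\log n\rceil$ and $0\le n\xi_r\le n$. If the batch is good
and $C$ is large, the three hypotheses of that theorem hold. The output $\mu'$
describes a signal $x'$ with amplitudes at most $e^{2\pi}$, and
$|x-x'|\le2^{-h}+\varepsilon\le n^{-\kappa'}$ on the batch.
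Proposition~\ref{prop:ident}, applied to $e^{-2\pi}(x-x')$, and the second
claim of Lemma~\ref{lem:cond} give $\operatorname{err}(x,x')=O(n^{-4})$.
Since $|\alpha_r|\ge n^{-1/2}$, some parameter $\mu_{\star\star}$ of $x$ lies
within $n^{-3}$ of $\mu'$. It differs from $\mu_\star$ only by periods and a
permutation of the lines.

On the ball of radius $2n^{-3}$ about $\mu'$, the second derivatives of $F$
are $O(1)$. Hence
$|F(\mu)-F(\mu_{\star\star})|\ge cn^{-1/g}|\mu-\mu_{\star\star}|$ there.
Applying (S1) to a Taylor polynomial of $F$, we find a point of this ball
with $|F(\mu)-y|=O(\varepsilon)$, in time polynomial in
$\log(1/\varepsilon)$. The corresponding signal has error at most
$\varepsilon'=C'n^{1/g}\varepsilon$, for a constant $C'$.

Do this for $\lfloor m/m_0\rfloor$ disjoint batches. With probability at
least $1-2e^{-cm}$, more than half of them are good. Return an answer that is
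within $3\varepsilon'$ of the answers of more than half of the batches, with
distances computed to accuracy $\varepsilon'$. Every good answer qualifies,
and every qualifying answer has error at most $5\varepsilon'$. The time bound
follows from $2^{h/g}=n^{O(1/g)}$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:core}}\label{sec:proof}

Fix $\ell_\star\in\Z^D$ and a guess $\phi$ such that
$(\mu_\star,\ell_\star)\in\cP$. They exist by the first hypothesis, and
$\ell_\star\in Y_0$ by the third. We show that the search for this guess
produces an output.

\subsection{Eliminating the real unknowns}

Let $E$ be $\C^D$ viewed as a real Euclidean space of dimension $2D$, and let
$E_\C$ be its complexification. Real-analytic maps are extended
holomorphically without change of name. In particular, a complex value of
$\ell$ is understood to lie in the complexification of $\R^D\subset E$.

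We shall need to perturb the system, so we treat its coefficients, including
$2\pi$, as variables. A \emph{datum} is a tuple
$\omega=(A',B',\lambda,\theta)$, where $A'\in\C^{D\times q}$,
$B'\in\C^{p\times D}$, $\lambda\in[6,7]$, and $\theta\in\R^p$ has its first
$q$ entries equal to zero. Put
\[
G_\omega(\psi)=\theta+\Re\bigl(B'(e^{i\lambda\psi}-\mathbf 1)\bigr),
\qquad \psi\in E .
\]
Let $J_\omega$ consist of the first $q$ rows of $\Re(i\lambda B'A')$. The
datum is \emph{regular} if the entries of $A',B',\theta$ have modulus at most
$R^{C_1}$ and $|\det J_\omega|\ge R^{-C_1}$. In that case
$|A'\nu|\ge R^{-O(1)}|\nu|$ for $\nu\in\R^q$. Let $\cN_\omega\subset E_\C$ be
the complexification of $A'\R^q$, and let
$U=\{\psi\in E_\C:|\psi|<\rho^{1/2}\}$. Exponents written $R^{O(1)}$ never
depend on $C_2$.

\begin{lem}\label{lem:ift}
Let $\omega$ be regular and $\psi\in U$. There is a unique
$\nu=\nu_\omega(\psi)\in\C^q$ with $|\nu|\le\rho^{1/4}$ such that the first
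$q$ entries of $\Theta_\omega(\psi):=G_\omega(\psi+A'\nu)$ vanish. The maps
$\nu_\omega$ and $\Theta_\omega$ are holomorphic, and real on $U\cap E$.
Moreover:
\begin{enumerate}
\item $|\nu_\omega(\psi)|\le R^{O(1)}|\psi|$ and
$|\Theta_\omega(\psi)|\le R^{O(1)}|G_\omega(\psi)|$;
\item $\Theta_\omega(\psi)$ is $R^{O(1)}$-Lipschitz in $(\omega,\psi)$;
\item $\Theta_\omega(\psi)=\Theta_\omega(\psi')$ if $\psi,\psi'\in U$ and
$\psi-\psi'\in\cN_\omega$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Let $G^1_\omega$ denote the first $q$ entries of $G_\omega$. On the ball
$|\nu|\le\rho^{1/4}$, the map
$\nu\mapsto\nu-J_\omega^{-1}G^1_\omega(\psi+A'\nu)$ has derivative at most
$R^{O(1)}\rho^{1/4}$. It moves the origin by at most
$R^{O(1)}|G^1_\omega(\psi)|\le R^{O(1)}|\psi|$. For large $C_2$ it is a
contraction of this ball with ratio at most $1/2$. This gives everything
except the last item. That item follows from uniqueness, because
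$\psi-\psi'=A'\nu'$ with $|\nu'|\le R^{O(1)}\rho^{1/2}$.
\end{IEEEproof}

If $\psi_0\in E$ and $G^1_\omega(\psi_0)=0$, we can \emph{recenter} $\omega$
at $\psi_0$. This replaces $B'$ by $B'\diag(e^{i\lambda\psi_0})$ and $\theta$
by $G_\omega(\psi_0)$, and so it replaces $G_\omega(\psi)$ by
$G_\omega(\psi_0+\psi)$.

The true datum is $\omega_\star=(A,B\diag(e(A\mu_\star)),2\pi,0)$. By the
second hypothesis and the Cauchy--Binet formula, we may order the equations
so that $|\det J_{\omega_\star}|\ge\binom pq^{-1/2}R^{-q}$. For large $C_1$
and $C_2$, the datum $\omega_\star$ and its recenterings at points of
$U\cap E$ are then regular. We drop the index $\omega_\star$ from
$G,\nu,\Theta,\cN$.

Let $u(\ell)$ be the orthogonal projection of $\ell_\star-\ell$ on the
orthogonal complement of $A\R^q$ in $E$. For $(\mu,\ell)\in\cP$, the vector
$\psi=A(\mu-\mu_\star)-(\ell-\ell_\star)$ has norm at most $2\rho$, projects
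to $u(\ell)$, and satisfies
\begin{align}
\Re\bigl(B\,e(A\mu-\ell)\bigr)-F(\mu_\star)&=G(\psi),\label{eq:res1}\\
\Re\bigl(B\,e(A(\mu+\nu(\psi))-\ell)\bigr)-F(\mu_\star)&=\Theta(u(\ell)).
\label{eq:res2}
\end{align}
Also, $(\mu+\nu(\psi),\ell)\in\cP^+$. On the closed complex
$\rho$-neighborhood $\Omega_\rho$ of $\Omega$ we have $|u|\le3\rho$. There we
define the holomorphic function
\[
\Phi(\ell)=\sum_{i=1}^p\Theta_i(u(\ell))^2 ,
\]
which is bounded by $1$. By \eqref{eq:res1} and Lemma~\ref{lem:ift},
\begin{equation}\label{eq:small}
|\Phi|\le R^{O(1)}2^{-2K_0}\quad\text{on }Y_0 .
\end{equation}

\subsection{Algebraic families of solutions are flat}

We use Ax's theorem \cite[Theorem 3]{Ax} in the following form. If the
holomorphic germs $\eta_1,\dots,\eta_k$ at a point of $\C^v$ are linearly
independent over $\Q$ modulo constants, then
\[
\trdeg_\C\C(\eta_1,\dots,\eta_k,e^{\eta_1},\dots,e^{\eta_k})
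\ge k+\rank d\eta ,
\]
where the rank is the generic one.

\begin{lem}[Flatness]\label{lem:flat}
Let $\omega$ be regular. Let $\chi:(\C^v,w_0)\to(E_\C,0)$ be a holomorphic
germ whose coordinates are algebraic over $\C(w)$, and let $T$ be the linear
span of its values. If $\Theta_\omega\circ\chi=0$, then $\Theta_\omega$
vanishes on $U\cap(T+\cN_\omega)$.
\end{lem}

\begin{IEEEproof}
The map $\psi\mapsto(i\lambda\psi,-i\lambda\bar\psi)$ extends to a
complex-linear identification of $E_\C$ with $\C^{2D}$. In these coordinates,
$G_\omega(\eta)=\mathcal G(e^\eta)$ for an affine map $\mathcal G$. Put
$\eta=\chi+A'\nu_\omega(\chi)$, so that $\eta(w_0)=0$ and
$\mathcal G(e^\eta)=0$. Let $L$ be the smallest subspace defined over $\Q$
that contains the values of $\eta$. Let $Z$ be the Zariski closure of the
values of $e^\eta$ in $(\C^*)^{2D}$. It is irreducible, contains $\mathbf 1$,
and lies both in the subtorus $e^L$ and in $\{\mathcal G=0\}$.

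Modulo $\cN_\omega$, the germ $\eta$ equals the algebraic germ $\chi$. The
transcendence degree of an algebraic germ equals the rank of its
differential. Since $\eta$ takes its values in $L$, it follows that
\[
\trdeg_\C\C(\eta)\le\dim(L\cap\cN_\omega)+\rank d\eta .
\]
Ax's theorem gives $\trdeg_\C\C(\eta)+\dim Z\ge\dim L+\rank d\eta$. Therefore
\begin{equation}\label{eq:dim}
\dim Z+\dim\cN_\omega\ge\dim(L+\cN_\omega).
\end{equation}

Take the logarithm of a small smooth piece of $Z$ close to $\mathbf 1$.
Because $L$ is rational, this is a complex manifold $Z'\subset L$ close to
$0$. It has dimension $\dim Z$, and $G_\omega$ vanishes on it. Near $0$ the
differential of $G_\omega$ is injective on $\cN_\omega$, so the tangent
spaces of $Z'$ meet $\cN_\omega$ trivially. By \eqref{eq:dim}, the set
$Z'+\cN_\omega$ contains a nonempty open subset of $U\cap(L+\cN_\omega)$. By
Lemma~\ref{lem:ift}, $\Theta_\omega$ vanishes on this subset, and hence on
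the whole convex set $U\cap(L+\cN_\omega)$. Finally,
$T\subset L+\cN_\omega$.
\end{IEEEproof}

\subsection{A quantitative dichotomy}

Two facts make Lemma~\ref{lem:flat} robust. The first is Gabrielov's
multiplicity estimate \cite{Gab}. Let a polynomial vector field and a
polynomial on $\C^N$ have degrees at most $\delta\ge2$. On the trajectory
through a nonsingular point of the field, the polynomial either vanishes
identically or vanishes at that point to order at most $\delta^{O_N(1)}$. The
second is a standard effective \L ojasiewicz inequality.

\begin{lem}\label{lem:loj}
Let $\cK\subset\R^N$ be a compact set defined by polynomial equations and
inequalities, and let $f\ge0$ be a polynomial. Suppose that all these
polynomials have degree at most $\delta\ge2$ and $\tau$-bit integer
coefficients. Then each $a\in\cK$ either is at distance less than $2^{-\tau}$
from a zero of $f$ in $\cK$, or satisfies $f(a)\ge2^{-\tau\delta^{O_N(1)}}$.
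\end{lem}

\begin{IEEEproof}
The points of $\cK$ that fail the first alternative form a compact set. If it
is not empty, its image under $f$ has a positive minimum. By (S1), this
minimum is a root of a nonzero integer polynomial with coefficients of
$\tau\delta^{O_N(1)}$ bits. Cauchy's root bound concludes.
\end{IEEEproof}

Fix $j<D$, polynomials $P_1,\dots,P_j$ of complexity at most
$\delta=\delta_j$, a set $\cJ$, and a component $S$ of \eqref{eq:stratum}.
Let $V$ be the union of the irreducible components of the complex zero set of
$P_1,\dots,P_j$ on which $\Delta$ does not vanish identically. It has pure
dimension $v=D-j$ and, by B\'ezout's inequality, degree at most $\delta^D$.
From now on, exponents written $\delta^{O(1)}$ do not depend on $C_3$.

\begin{prop}[Dichotomy]\label{prop:dich}
At least one of the following holds.
\begin{itemize}
\item[(a)] $|\Theta(u(\ell))|\le2^{-h-3}$ for every $\ell\in\conv S$.
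\item[(b)] There is a positive integer $M\le h\delta^{O(1)}$ with the
following property. For every $z\in S$, some holomorphic map from the closed
unit disc to $V\cap\Omega_\rho$ sends $0$ to $z$ and sends the unit circle
into $\{|\Phi|\ge2^{-M}\}$.
\end{itemize}
\end{prop}

\begin{IEEEproof}
\emph{Step 1: charts.} Let $\cK$ be the compact set of pairs $(\omega,z)$,
where $\omega$ is regular and $z$ is a real zero of $P_1,\dots,P_j$ with
$|\Delta(z)|\ge1$, lying in a fixed integer cube of side $2^{O(h)}$ that
contains $\Omega$. Near such a point $z$, the first two derivatives of the
$P_i$ are $2^{O(\delta h)}$. A contraction argument as in Lemma~\ref{lem:ift}
gives a radius $r=2^{-O(\delta h)}$ and a holomorphic graph
$w\mapsto\ell_z(w)\in V$ over the closed polydisc of radius $r$ about $w(z)$.
This graph stays within $\rho$ of $z$, and contains every common zero of the
$P_i$ within $r$ of $z$. Its coordinates are algebraic in $w$. Define the
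germ
\[
\Phi_{\omega,z}(w)=\sum_i\Theta_{\omega,i}\bigl(z-\ell_z(w)\bigr)^2 .
\]

For $z\in S$, put $\psi_z=u(z)+A\nu(u(z))$, and let $\omega_z$ be
$\omega_\star$ recentered at $\psi_z$. Then $|\psi_z|\le R^{O(1)}\rho$, and by
uniqueness in Lemma~\ref{lem:ift},
\begin{equation}\label{eq:recenter}
\Theta_{\omega_z}(\psi)=\Theta(\psi_z+\psi)\qquad(|\psi|\le\rho^{1/2}/2).
\end{equation}
Since $\psi_z+z-\ell\equiv u(\ell)$ modulo $\cN$, we obtain
$\Phi_{\omega_z,z}=\Phi\circ\ell_z$.

\emph{Step 2: the derivatives are rational.} Let $(\omega,z)\in\cK$. For real
$w$ near $w(z)$, put $\ell=\ell_z(w)$ and recenter $\omega$ at
$\psi=z-\ell+A'\nu_\omega(z-\ell)$. This gives a moving state
$(A',B',\lambda,\theta,\ell)$, in which $A'$ and $\lambda$ are constant and
$\Phi_{\omega,z}=|\theta|^2$. With $\partial=\partial/\partial w_k$, it
satisfies
\[
\partial\psi=A'\partial\nu-\partial\ell,\qquad
\partial B'=B'\diag(i\lambda\,\partial\psi),\qquad
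\partial\theta=\Re(i\lambda B'\partial\psi).
\]
Here $\partial\ell$ is determined by differentiating $P_i(\ell)=0$, and
$\partial\nu$ by the vanishing of the first $q$ entries of $\partial\theta$.
By Cramer's rule, $\partial$ acts on the real coordinates of the state as
$W^{-1}X_k$, where $W=\Delta\det J$ and $J$ is the matrix $J_\omega$ of the
moving datum. The polynomial $W$ and the polynomial vector field $X_k$ have
integer coefficients and complexity $O(\delta)$.

Consequently,
\[
\partial^\gamma\Phi_{\omega,z}(w(z))
=\Pi_\gamma(\omega,z)\,/\,W(\omega,z)^{2|\gamma|},
\]
where $\Pi_0=|\theta|^2$ and each further derivative replaces $\Pi_\gamma$ by
$WX_k\Pi_\gamma-2|\gamma|\Pi_\gamma X_kW$. For $\zeta\in\R^v\setminus\{0\}$,
the field $\sum_k\zeta_kX_k$ is nonsingular on $\cK$. Its trajectory is, up
to a regular change of time, the motion of the state as $w$ moves in the
direction $\zeta$. Gabrielov's estimate therefore gives an order
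$o=\delta^{O(1)}$ such that, on $\cK$,
\begin{equation}\label{eq:order}
f(\omega,z):=\sum_{|\gamma|\le o}\Pi_\gamma(\omega,z)^2=0
\quad\Longrightarrow\quad\Phi_{\omega,z}\equiv0 .
\end{equation}
The polynomial $f$ has complexity $\delta^{O(1)}$. Apply Lemma~\ref{lem:loj}
to $\cK$ and $f$, with a sufficiently large $\tau=h\delta^{O(1)}$.

\emph{Step 3: the flat case.} Suppose that, for some $z\in S$, there is a
zero $(\omega',z')\in\cK$ of $f$ within $2^{-\tau}<r$ of $(\omega_z,z)$.
Write $A'$ for the first matrix of $\omega'$. By \eqref{eq:order}, a sum of
real squares vanishes, so $\Theta_{\omega'}(z'-\ell_{z'}(w))\equiv0$. By
Step 1, $z'$ lies in the same connected component as $S$ of the real-analytic
manifold $\{P_1=\dots=P_j=0,\ \Delta\ne0\}$. An affine function that vanishes
on this manifold near $z'$ vanishes on that whole component. Hence the span
$T$ of the values of $z'-\ell_{z'}(w)$ contains $z-\ell$ for every
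$\ell\in\conv S$.

For such an $\ell$, write $u(\ell)-\psi_z=z-\ell+A\mu$ with $\mu\in\R^q$. This
vector has norm at most $R^{O(1)}\rho$, and $|\mu|\le2^{O(h)}$. For large
$\tau$, the point $z-\ell+A'\mu$ lies in $U\cap(T+\cN_{\omega'})$, where
$\Theta_{\omega'}$ vanishes by Lemma~\ref{lem:flat}. By \eqref{eq:recenter}
and the Lipschitz bound,
\[
|\Theta(u(\ell))|
=\bigl|\Theta_{\omega_z}(z-\ell+A\mu)-\Theta_{\omega'}(z-\ell+A'\mu)\bigr|
\le2^{O(h)-\tau}\le2^{-h-3}.
\]
This is (a).

\emph{Step 4: the curved case.} Otherwise
$f(\omega_z,z)\ge2^{-h\delta^{O(1)}}$ for every $z\in S$. As
$|W|\le2^{O(\delta h)}$, some derivative of $\Phi\circ\ell_z$ of order at most
$o$ has modulus at least $2^{-h\delta^{O(1)}}$ at $w(z)$. Apply Cauchy's
inequality to the homogeneous Taylor term of that order. It gives
$\zeta\in\C^v$, with all $|\zeta_k|=r$, such that
\[
\varphi(t)=\Phi\bigl(\ell_z(w(z)+t\zeta)\bigr)=\sum_{k\ge0}a_kt^k
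\]
has $|a_{k_0}|\ge2^{-M_1}$ for some $k_0\le o$, where $M_1=h\delta^{O(1)}$.
All the $|a_k|$ are at most $1$.

For $0<\varrho\le2^{-M_1}$, the least index that maximizes $|a_k|\varrho^k$
is at most $k_0$, and it is monotone in $\varrho$. So two consecutive radii
among $2^{-M_1}16^{-i}$, $0\le i\le o+1$, share a maximizing index $k_1$. At
their geometric mean $\varrho$ we have
$|a_k|\varrho^k\le4^{-|k-k_1|}|a_{k_1}|\varrho^{k_1}$ for all $k$. Hence, on
$|t|=\varrho$,
\[
|\varphi(t)|\ge\tfrac13|a_{k_1}|\varrho^{k_1}
\ge\tfrac13|a_{k_0}|\varrho^{k_0}\ge2^{-h\delta^{O(1)}} .
\]
This is (b).
\end{IEEEproof}

\subsection{Existence of the auxiliary polynomial}

In case (b), multiplication by $\Phi$ is injective with a controlled loss. A
hypersurface section lowers the degree of a Hilbert polynomial by one, and we
now prove a version of this fact for packing numbers.

\begin{prop}\label{prop:aux}
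Suppose that (b) holds and that $Y=S\cap Y_0$ is not empty. Then, with
$d=d_j$, some nonzero integer polynomial $Q$ satisfies
$\|Q\|_{\mathrm{aux}}\le1$.
\end{prop}

\begin{IEEEproof}
Choose $H=2^{O(h)}$ so that all the coordinates of the affine map
$\ell\mapsto(\rho^{-2/3}u(\ell),\ell/H)$ have modulus at most $\rho^{1/4}$ on
$\Omega_\rho$. Let $\mathcal B$ be the set of functions on $\Omega_\rho$
given by a power series in these coordinates whose coefficients have absolute
sum at most $1$. This set is convex and closed under products. It contains
$\Phi$ by Cauchy's inequalities, because
$|\sum_i\Theta_i^2|\le R^{O(1)}\rho$ on $U$.

Let $\Gamma$ be the union of the images of the discs in (b), so that
$Y\subset\Gamma\subset V\cap\Omega_\rho$. By the maximum principle on each
disc, every function $f$ holomorphic near $\Omega_\rho$ satisfies
\begin{equation}\label{eq:div}
\sup_\Gamma|\Phi f|\ge2^{-M}\sup_\Gamma|f| .
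\end{equation}
For $X\in\{Y,\Gamma\}$, let $\mathcal E_X(k)$ be the logarithm of the largest
size of a subset of $\mathcal B$ whose elements are pairwise at distance at
least $2^{-k}$ in the supremum norm on $X$.

There are $2^{hd^{v+1}}$ polynomials in $w$ of degree less than $d$ in each
variable with integer coefficients in $[0,2^{dh})$. They all lie in
$2^{C'dh}\mathcal B$, for an integer $C'$ independent of $C_3$. Put
$K=(C'+3)dh$. For large $C_3$ we have $K\ge M+2$. For large $C_4$,
\eqref{eq:small} gives $|\Phi|\le2^{-2K}$ on $Y$.

\emph{Packing on $\Gamma$.} Truncating an element of $\mathcal B$ at a degree
$k_\ast=O(1+K/\log(1/\rho))=O(dg)$ changes it by at most $2^{-2K-2}$. By
Chardin's bound \cite{Cha}, the polynomials of degree at most $k_\ast$
restrict on $V$ to a space of dimension at most
$\deg V\cdot\binom{k_\ast+v}{v}$. The volume bound for packing the unit ball
of a normed space then gives
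\begin{equation}\label{eq:pack}
\mathcal E_\Gamma(2K)=O\bigl(K\delta^D(dg)^v\bigr).
\end{equation}

\emph{Packing on $Y$.} Let $k\le2K-2$. Take a family $(f_a)$ in $\mathcal B$
that is $2^{-k}$-separated on $Y$, and a family $(f'_b)$ in $\mathcal B$ that
is $2^{M-k}$-separated on $\Gamma$. The functions $(f_a+\Phi f'_b)/2$ belong
to $\mathcal B$ and are $2^{-k-2}$-separated on $\Gamma$. For different
values of $a$, this follows from the smallness of $\Phi$ on $Y$. For equal
values of $a$, it follows from \eqref{eq:div}. Thus
\[
\mathcal E_Y(k)\le\mathcal E_\Gamma(k+2)-\mathcal E_\Gamma(k-M).
\]
Sum this over $k=K+i(M+2)$ for $0\le i<\lfloor K/(M+2)\rfloor$. The right side
telescopes, and $\mathcal E_Y$ is nondecreasing. With \eqref{eq:pack} and
$g\le\delta$, we obtain
\[
\mathcal E_Y(K)\le\frac{\mathcal E_\Gamma(2K)}{\lfloor K/(M+2)\rfloor}
=O\bigl(M\delta^D(dg)^v\bigr)\le h\,\delta^{O(1)}d^v .
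\]

For large $C_3$, the last quantity is less than $hd^{v+1}$. So two of the
polynomials counted above differ by less than $2^{C'dh-K}=2^{-3dh}$ on $Y$.
Their difference is the required $Q$.
\end{IEEEproof}

\subsection{Proof of the main statement}

Say that a call to \textsc{Search} is \emph{correct} if all the $P_i$ vanish
at $\ell_\star$ and $\Delta(\ell_\star)\ne0$. The initial call is correct. We
show that a correct call either produces an output or, when $j<D$, leads to a
correct call of depth $j+1$. This proves the theorem.

In a correct call, $\Delta(\ell_\star)$ is a nonzero integer. So $\ell_\star$
lies in a component $S$ of \eqref{eq:stratum}, and $\conv S$ contains an
integer point. If $j=D$, then $S=\{\ell_\star\}$, and the flat step succeeds
because $\mu_\star$ passes its test. Suppose that $j<D$, and apply
Proposition~\ref{prop:dich}.

In case (a), let $\ell$ be the integer point found in $\conv S$. It need not
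be $\ell_\star$. By \eqref{eq:res2}, there is $\mu$ with
$(\mu,\ell)\in\cP^+$ and
\[
|\tilde F(\mu,\ell)-y|\le2^{-h-3}+2^{1-K_0}\le2^{-h-2}.
\]
The flat step succeeds.

In case (b), Proposition~\ref{prop:aux} and (S3) show that the curved step
finds $Q\neq0$ with
\begin{equation}\label{eq:lll}
\|Q\|_{\mathrm{aux}}\le2^{O(d^v)}\le2^h .
\end{equation}
The last inequality holds for small $c$, since $d=g^{O(1)}$ and
$2\le g\le h^c$. As $\ell_\star\in Y$, the definition \eqref{eq:norm} gives
$|Q(\ell_\star)|<1$. This value is an integer, so it is zero. Consider a
derivative of $Q$ of least order that does not vanish at $\ell_\star$. Write
it as $\partial P_{j+1}/\partial\ell_k$, where $P_{j+1}=\partial^\gamma Q$ and
$k\notin\cJ$. Then $P_{j+1}(\ell_\star)=0$. Since $P_{j+1}$ does not involve
the coordinates in $\cJ$, the new Jacobian minor is
$\pm\Delta\cdot\partial P_{j+1}/\partial\ell_k$, which does not vanish at
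$\ell_\star$. The corresponding call is correct. \hfill$\blacksquare$

\section{Discussion and future work}\label{sec:disc}

For a fixed number of well-conditioned lines and accurate data, a structured
sampling pattern is not needed to decode in less than any power of the window
length. The only stage that is not polylogarithmic is the enumeration of the
guesses $\phi$, and these can be processed independently.

The approximation factor of lattice reduction, in \eqref{eq:lll}, is what
keeps $g$ below a small power of $h$ in our proof. Whether polylogarithmic
time is possible for every fixed $s$ remains open. We have not tracked the
dependence of the constants on $s$, and the theorem gives no useful bound
when $s$ grows with $n$. The cost is also polynomial, rather than
polylogarithmic, in the dynamic range.

Finally, some accuracy is unavoidable. A single line has about $n$
distinguishable positions, so a bounded number of samples must carry a number
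of bits of order at least $\log n$. The best trade-off between accuracy, time
and number of samples is not known.

\appendices

\section{Proof of Proposition \ref{prop:ident}}

Constants here depend on $t$, $\kappa$ and the parameter $\eta$ below, and
$n$ is large. A \emph{$t$-sum} is a function
$f(k)=\sum_{i\le t}\beta_ie(\xi_ik)$ with $|\beta_i|\le1$. Its subsum over
$I\subset\{1,\dots,t\}$ is written $f_I$. Given thresholds
$\varepsilon_1,\varepsilon_2>0$, let $Z(f)$ be the set of integers $0\le k<n$
such that $|f(k)|\le\varepsilon_1$, while $|f_I(k)|>\varepsilon_2$ for every
proper nonempty $I$. The next proof adapts a device used in \cite{CFK} to
count roots of sparse polynomials.

\begin{lem}\label{lem:density}
Let $t\ge2$, $2\le N\le n$ and $0<\sigma\le1$. Suppose that
$\max_i\|d(\xi_i-\xi_1)\|\ge\sigma$ for all integers $1\le d<N$. If
$\varepsilon_1\le c\,\sigma^{t^2}\varepsilon_2$ for a small constant $c$,
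then $|Z(f)|=O(nN^{-1/(2t)})$.
\end{lem}

\begin{IEEEproof}
Put $L=\lfloor N^{1/(2t)}\rfloor$. Dirichlet's theorem gives
$1\le d\le L^{t-1}<N$ with $\|d(\xi_i-\xi_1)\|\le1/L$ for all $i$. Since
$dL\le n$, the window is covered by at most $2n/L$ progressions of step $d$
and length $L$.

On one of them, $|f(k+dl)|^2-\varepsilon_1^2$ extends to a real-valued
exponential sum in the real variable $l$, with $O(1)$ terms and frequencies
$O(1/L)$. A nonzero exponential sum with $a$ terms and exponents of modulus at
most $b$ has $O(a+bL)$ zeros in a disc of radius $L$ \cite{Tij}. So the points
of the progression where $|f|\le\varepsilon_1$ form $O(1)$ runs. It suffices
to show that a run of length at least $t$ avoids $Z(f)$.

By hypothesis, the nodes $z_i=e(d\xi_i)$ split into two nonempty groups $I$
and $I^c$ at distance at least $\sigma/t$ from each other. The resultant of
$\prod_{i\in I}(z-z_i)$ and $\prod_{i\notin I}(z-z_i)$ has modulus at least
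$(\sigma/t)^{t^2}$. By B\'ezout's identity, for each $0\le l<t$ there is a
polynomial $\sum_{a<t}\pi_az^a$, with coefficients $O(\sigma^{-t^2})$, that
equals $z_i^l$ at the nodes in $I$ and $0$ at the others. Then
$f_I(k+dl)=\sum_{a<t}\pi_af(k+da)$. Thus $|f_I|\le\varepsilon_2$ at any $t$
consecutive points of a run.
\end{IEEEproof}

\begin{lem}\label{lem:mislead}
For all integers $t,\kappa\ge1$ and all $\eta>0$, there are integers
$\kappa'\ge\kappa$ and $N_\ast\ge1$ such that the following holds with
probability at least $1-Ce^{-cm}$. For every $t$-sum $f$, at most $\eta m$
indices $j$ are \emph{misleading}. This means that
$|f(k_j)|\le n^{-\kappa'}$, although $|f(k)|>n^{-\kappa}$ for some
$k\equiv k_j\pmod{N_\ast}$ in the window.
\end{lem}

\begin{IEEEproof}
For $t=1$, $|f|$ is constant. Let $t\ge2$, and let $\kappa_1,N_1$ be given by
induction for the parameters $(t-1,\kappa+1,\eta2^{-t-1})$. Put
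\[
\varepsilon_2=n^{-\kappa_1-1},\qquad \kappa_2=\kappa_1+t^2+4,\qquad
\kappa'=(t^2+1)\kappa_2 .
\]
To each $t$-sum $f$ we attach an integer $N$ and a $t$-sum $\tilde f$.
\begin{itemize}
\item Suppose that some $1\le N\le n$ has
$\max_i\|N(\xi_i-\xi_1)\|\le n^{-\kappa_2}$, and take the least one. Obtain
$\tilde f$ by rounding each $\xi_i-\xi_1$ to a multiple of $1/N$. This changes
every subsum by $O(n^{1-\kappa_2})$ on the window. By minimality, the rounded
differences have least common denominator $N$. Put $\sigma=1/n$ and
$\varepsilon_1=n^{2-\kappa_2}$.
\item Otherwise put $N=n$, $\tilde f=f$, $\sigma=n^{-\kappa_2}$ and
$\varepsilon_1=n^{-\kappa'}$.
\end{itemize}
In both cases, $|f(k)|\le n^{-\kappa'}$ implies
$|\tilde f(k)|\le\varepsilon_1$ on the window, and Lemma~\ref{lem:density}
applies to $\tilde f$ when $N\ge2$.

For a given $N\ge2$, there are only $N^{O(1)}$ possible sets $Z(\tilde f)$.
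Indeed, $a$ polynomials of degree at most $b$ in a bounded number of real
variables have $(2ab)^{O(1)}$ sign patterns \cite{PR}. In the first case there
are at most $N^{t-1}$ choices of rounded differences, and each $|\tilde f_I|$
is $N$-periodic. The set is then determined by the signs of $O(N)$ quadratic
polynomials in the amplitudes. In the second case it is determined by the
signs of $O(n)$ polynomials of degree $O(n)$ in the real and imaginary parts
of the $\beta_i$ and the $e(\xi_i)$.

Hence the probability that some $Z(\tilde f)$ with $N\ge N_0$ contains $k_j$
for at least $\eta m/2$ indices $j$ is at most
\[
\sum_{N\ge N_0}N^{C}\,2^m\bigl(CN^{-1/(2t)}\bigr)^{\eta m/2}.
\]
This is at most $2^{-m}$ once $N_0$ and $m$ exceed suitable constants.
Exclude this event and the failure event of the induction hypothesis. Put
$N_\ast=N_1\cdot N_0!$, and assume that $n\ge N_0$.

If $N<N_0$, then $|\tilde f|$ is $N_\ast$-periodic. As
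$2\varepsilon_1\le n^{-\kappa}$, no index is misleading. Suppose that
$N\ge N_0$, and consider $j$ with $|f(k_j)|\le n^{-\kappa'}$ and
$k_j\notin Z(\tilde f)$. For some proper nonempty $I$, both $|f_I(k_j)|$ and
$|f_{I^c}(k_j)|$ are at most $3\varepsilon_2\le n^{-\kappa_1}$. Unless $j$ is
misleading for one of these subsums, in the sense of the induction
hypothesis, we have $|f|\le2n^{-\kappa-1}$ on the class of $k_j$ modulo $N_1$
in the window. So $f$ has at most
$\eta m/2+2^t\cdot\eta2^{-t-1}m=\eta m$ misleading indices.
\end{IEEEproof}

To finish, apply Lemma~\ref{lem:mislead} with $\kappa+t$ in place of
$\kappa$, and with $\eta=1/(8t)$. By Hoeffding's inequality, we may also
assume that each of the $2^{N_\ast}$ unions of classes modulo $N_\ast$
receives a fraction of the samples within $\eta$ of its density in the window.

Suppose that $|f(k_j)|\le n^{-\kappa'}$ for all $j$. The union of the classes
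on which $|f|\le n^{-\kappa-t}$ then has density at least $1-1/(4t)$. So it
contains $t$ consecutive integers of the window. An exponential sum with $t$
real frequencies that is at most $\varepsilon$ at $t$ such integers is at most
$(3n)^{t-1}\varepsilon$ on the whole window. This follows by induction on
$t$, because $f(k+1)-e(\xi_t)f(k)$ has $t-1$ terms. Therefore
$|f|\le n^{-\kappa}$ on the window. \hfill$\blacksquare$

\end{document}
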